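# On Suprema of $C^2$-Bounded Families of Functions, and a Short Proof of the Theorem of Shapiro and Yomdin

Claude

*Autonomous unpublished manuscript*

Locally Lipschitz functions on an open subset of $R^n$ are considered. Shapiro and Yomdin proved that such a function is locally a supremum of a $C^2$-bounded family if and only if it is locally a convex function minus a $C^2$-smooth convex one, and if and only if its gradient, or its generalized gradient, satisfies a local one-sided Lipschitz condition. We prove this theorem, with the best constant, by differentiating a single integral. Rademacher's theorem, on which the statement already rests, is taken as known. Beyond it we use only bounded convergence and elementary calculus.

For completeness we add proofs of the accompanying formula for the generalized gradient of a maximum, and of the generalized gradient criterion in a Hilbert space.

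## Introduction

Suprema of $C^2$-bounded families were described by Shapiro and Yomdin ([13], theorem 1.2 and corollary 1.3), who called them subconvex. Rockafellar [12] described the same class under the name lower-$C^2$. The difficult part of the description is to pass from an inequality for the gradient, which exists only almost everywhere, to an inequality for the function.

In [13] this is done by quoting Lebourg's mean value theorem for generalized gradients ([9]). To apply it to limits of ordinary gradients one also needs Clarke's gradient formula ([1]; [2], theorem 2.5.1), which is proved by Fubini's theorem and integration along almost all lines. Later proofs that monotonicity implies convexity start from a subdifferential ([2], proposition 2.2.9; [3]; [4], lemma 2.1; [7]; [10], proposition 3.1). They too need such a formula when only the ordinary gradient is given.

We show that all of this can be omitted. Instead of following the function along a segment, we follow its mean over a ball which contracts to the end of the segment. This mean is differentiable at *every* intermediate moment, so the ordinary mean value theorem applies. It yields a paraboloid supporting the function, from which all the assertions are read off.

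The results are not new, and several ideas are borrowed. The order of the argument (a test for a minimum of Minty's type, then a supporting inequality, then a supremum) is that of Jules and Lassonde [8] and Ivanov and Zlateva [7]. Differentiating a mean under dilation is the classical way to treat subharmonic functions. Bounded convergence of difference quotients is familiar from proofs of Rademacher's theorem ([5]). Our contribution is to combine these two devices in a direct proof of Minty's test for almost everywhere defined gradients (lemma 1.1). We do not know an earlier proof of the theorem along these lines.

Section I contains the whole proof. Section II treats the complements stated in [13]. In section III we compare the proof with the two shortest folklore arguments known to us.

## I.

Throughout this section $D\subseteq R^n$ is open and $f:D\to R$ is locally Lipschitz. We write $(\cdot,\cdot)$ for the scalar product and $|\cdot|$ for the Euclidean norm.

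Rademacher's theorem ([5]) states that the set $E$ of points where $f$ is differentiable has full measure in $D$. As in [13], the generalized gradient $\partial_c f(x)$ is the convex hull of all limits of sequences $\nabla f(x_i)$ with $x_i\in E$, $x_i\to x$. It is nonempty, since $E$ is dense and $\nabla f$ is locally bounded. For $x\in E$ it contains $\nabla f(x)$.

**Definition 1.1** ([13]).

We call $f$ *subconvex* if every point of $D$ has an open convex neighborhood on which $f=f^+-f^-$, where both functions are convex and $f^-$ is $C^2$-smooth.

**Definition 1.2** ([13]).

A multimapping $G$ from $D$ to $R^n$ is *locally lower semilipschitz* (l.l.s.l.) if every point of $D$ has a neighborhood $U$ on which, for some $K\ge0$,

$$(a_2-a_1,\,x_2-x_1)\ge -K|x_2-x_1|^2\qquad (x_i\in U,\ a_i\in G(x_i)).\tag{1.1}$$

For $G=\nabla f$ the points $x_i$ are taken in $U\cap E$.

**Theorem 1.1** (Shapiro and Yomdin, [13]).

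For a locally Lipschitz function $f:D\to R$, each of these properties implies the others:

(a) $f$ is subconvex.

(b) $\nabla f$ is l.l.s.l.

(c) $\partial_c f$ is l.l.s.l.

(d) Near each point, $f$ is the supremum of a family of $C^2$-smooth functions which is bounded in the $C^2$-norm.

Moreover, if $\nabla f$ satisfies (1.1) on an open convex set $U\subseteq D$, then $f+\frac K2|\cdot|^2$ is convex on $U$.

The proof rests on one lemma.

**Lemma 1.1.**

Let $g$ be locally Lipschitz on an open convex set $V\subseteq R^n$ containing $0$. If $(\nabla g(z),z)\ge0$ for almost all $z\in V$, then $g\ge g(0)$ on $V$.

**Proof.**

For a closed ball $B\subset V$ put

$$\varphi(t)=\int_B g(tz)\,dz,\qquad 0\le t\le1 .$$

The points $tz$ fill a compact subset of $V$, on which $g$ is Lipschitz. Hence the quotients $[g(sz)-g(tz)]/(s-t)$ are uniformly bounded, and $\varphi$ is continuous.

Fix any $t\in(0,1)$. A dilation preserves null sets, so for almost all $z\in B$ these quotients tend to $(\nabla g(tz),z)\ge0$ as $s\to t$. By bounded convergence, $\varphi'(t)$ exists and is nonnegative.

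Thus $\varphi(1)\ge\varphi(0)$, that is, the mean of $g$ over $B$ is at least $g(0)$. Now shrink $B$ to an arbitrary point of $V$. □

**Proof of theorem 1.1.**

*(b) implies (c) and (d).* Let $\nabla f$ satisfy (1.1) on an open convex set $U$, and put

$$q_{x,a}(y)=f(x)+(a,y-x)-\tfrac K2|y-x|^2 .$$

We claim that

$$f\ge q_{x,a}\ \text{ on } U\qquad(x\in U,\ a\in\partial_c f(x)).\tag{1.2}$$

If $x\in U\cap E$ and $a=\nabla f(x)$, this is lemma 1.1 for $g(z)=(f-q_{x,a})(x+z)$ on $U-x$. Indeed, $g(0)=0$, and almost everywhere

$$(\nabla g(z),z)=(\nabla f(x+z)-\nabla f(x),z)+K|z|^2\ge0 .$$

Since $q_{x,a}(y)$ is continuous in $(x,a)$ and affine in $a$, the inequality persists under limits and convex combinations. This proves (1.2).

Adding $f(x_2)\ge q_{x_1,a_1}(x_2)$ and $f(x_1)\ge q_{x_2,a_2}(x_1)$ gives (c).

Since $q_{x,a}(x)=f(x)$, the function $f$ is the maximum of the $q_{x,a}$ on $U$. If $U$ is taken to be a ball on which $f$ is Lipschitz, these quadratic polynomials have bounded coefficients. This gives (d). For any $U$ the functions $q_{x,a}+\frac K2|\cdot|^2$ are affine, which gives the last assertion of the theorem.

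*(d) implies (a).* Let $f=\sup f_t$ on a ball, and let $K$ bound the operator norms of the Hessians of the $f_t$. The functions $f_t+\frac K2|\cdot|^2$ are convex, hence so is their supremum. Take $f^-=\frac K2|\cdot|^2$.

*(a) implies (b).* On a small ball $\nabla f^-$ is Lipschitz with some constant $K$. At points of $E$ the convex function $f^+=f+f^-$ is differentiable. Adding its tangent inequalities at two such points gives $(\nabla f^+(x_2)-\nabla f^+(x_1),x_2-x_1)\ge0$. The same expression for $f^-$ is at most $K|x_2-x_1|^2$. Subtraction gives (1.1).

*(c) implies (b)*, because $\nabla f(x)\in\partial_c f(x)$. □

**Remark 1.1.**

In [13] the added function is $K|\cdot|^2$. The coefficient $K/2$, which is the usual one today ([4]), cannot be lowered, as $f=-\frac K2|\cdot|^2$ shows. Replacing $f$ by $-f$ gives the corresponding theorem for infima.

## II.

We turn to theorem 1.3 and remark 1.2 of [13]. Nothing here is needed for theorem 1.1, and the arguments are standard ones (cf. [2], [6]). We use two facts from [11]. A finite convex function on an open convex subset of $R^n$ is locally Lipschitz (theorem 10.4). A closed convex set is determined by its support function (theorem 13.1).

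**Theorem 2.1** ([13]).

Let $f_t$, $t\in T$, be locally Lipschitz on an open set $D\subseteq R^n$. Suppose that the gradients $\nabla f_t$ are l.l.s.l. with $U$ and $K$ independent of $t$, and that $f=\sup f_t$ is finite. Then $f$ is locally Lipschitz and subconvex, and at every $x\in D$

$$f'(x,v):=\lim_{s\downarrow0}\frac{f(x+sv)-f(x)}s=\max\{(a,v)\mid a\in\partial_c f(x)\},\tag{2.1}$$

the limit being uniform for bounded $v$. If also $T$ is a compact space and $f_t(x)$ is continuous on $D\times T$, then

$$\partial_c f(x)=\overline{\operatorname{conv}}\bigcup_{t\in S(x)}\partial_c f_t(x),\qquad S(x)=\{t\mid f_t(x)=f(x)\}.\tag{2.2}$$

**Proof.**

By theorem 1.1 the functions $h_t=f_t+\frac K2|\cdot|^2$ are convex on a common ball $U$ about $x$. So is their supremum $h=f+\frac K2|\cdot|^2$. Hence $f$ is locally Lipschitz and subconvex, and satisfies an inequality (1.2) near $x$. The limit in (2.1) exists because the difference quotients of $h$ are monotone in $s$. It is uniform because the quotients have a common Lipschitz constant in $v$.

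By (1.2), $f'(x,v)\ge(a,v)$ for all $a\in\partial_c f(x)$. To attain equality, choose $s_i\downarrow0$ and $v_i\to v$ such that $f$ is differentiable at $x_i=x+s_iv_i$. Passing to a subsequence, we have $\nabla f(x_i)\to a\in\partial_c f(x)$. Inequality (1.2) with base point $x_i$ gives

$$[f(x_i)-f(x)]/s_i\le(\nabla f(x_i),v_i)+O(s_i).$$

In the limit $f'(x,v)\le(a,v)$, and (2.1) follows.

For (2.2), fix $v$ and $s_i\downarrow 0$, choose $t_i\in S(x+s_iv)$, and let $t$ be a cluster point of this sequence. By continuity $t\in S(x)$. If $x+rv\in U$ and $s_i<r$, then

$$\frac{h_{t_i}(x+rv)-h_{t_i}(x)}r\ge\frac{h_{t_i}(x+s_iv)-h_{t_i}(x)}{s_i}\ge\frac{h(x+s_iv)-h(x)}{s_i}\ge h'(x,v).$$

By continuity we may replace $t_i$ by $t$ in the first term. Letting $r\downarrow0$, we get $f_t'(x,v)\ge f'(x,v)$. The reverse inequality holds for every index in $S(x)$, since $f_t\le f$ with equality at $x$. Therefore $f'(x,v)=\max_{t\in S(x)}f_t'(x,v)$. By (2.1), applied to $f$ and to each $f_t$, the two sides of (2.2) have the same support function. □

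In a real Hilbert space the generalized gradient is defined differently ([2]):

$$f^0(x,v)=\limsup_{z\to x,\ s\downarrow0}\frac{f(z+sv)-f(z)}s,\qquad \partial_c f(x)=\{a\mid(a,\cdot)\le f^0(x,\cdot)\}.$$

For locally Lipschitz $f$ the function $f^0(x,\cdot)$ is sublinear and continuous. By the Hahn–Banach theorem, $\partial_c f(x)$ is nonempty and $f^0(x,v)=\max\{(a,v)\mid a\in\partial_c f(x)\}$.

**Proposition 2.1.**

For a locally Lipschitz function on an open subset of a real Hilbert space, (a) and (c) are equivalent.

**Proof.**

Inequality (1.2) implies (a) and (c) as in section I. We derive it from each of them on a small ball $U$. Let $x,\,x+v\in U$ and $a\in\partial_c f(x)$.

Assume (a), and let $K$ bound the Hessian of $f^-$ on $U$. Then $h=f+\frac K2|\cdot|^2$ is convex, so $[h(z+sv)-h(z)]/s\le h(z+v)-h(z)$ for $z$ near $x$ and $0<s\le1$. Taking the upper limit gives $(a,v)+K(x,v)\le h(x+v)-h(x)$, which is (1.2).

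Assume (c), and put $\psi(t)=(f-q_{x,a})(x+tv)$. For $0<t\le1$ we have, by (1.1),

$$\limsup_{s\downarrow0}\frac{\psi(t-s)-\psi(t)}s\le f^0(x+tv,-v)+(a,v)-Kt|v|^2\le0 .$$

So for every $\varepsilon>0$ the minimum of $\psi(t)+\varepsilon t$ on $[0,1]$ can be attained only at $0$. Hence $\psi(1)\ge\psi(0)=0$, which is (1.2). □

## III.

We now specify what the proof of section I saves, and what it cannot avoid.

**Remark 3.1.**

Two folklore arguments also lead from (b) to convexity without generalized gradients. Like ours, both take Rademacher's theorem as given.

The first selects, by Fubini's theorem, segments on which $f$ is differentiable almost everywhere. It then uses Lebesgue's theorem that a Lipschitz function of one variable is the integral of its derivative, and recovers the exceptional segments by approximation. Lemma 1.1 invokes neither theorem, and $\varphi$ has no exceptional values of $t$.

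The second is the closest to ours. One differentiates a convolution of $f$ with a kernel, transfers (1.1) to the convolution, applies the smooth case of the theorem on a smaller domain, and passes to the limit. To reach (c) and (d), one must then deduce (1.2) from convexity. Our proof shares the differentiation under the integral and a final limit, so here the saving is more modest. It needs no smooth case, no transfer of (1.1) and no change of domain, and it arrives at (1.2) directly. It also uses less of the hypothesis: the paraboloid at $x\in E$ requires (1.1) only for pairs containing $x$.

**Remark 3.2.**

Some differentiability theorem must enter every proof of theorem 1.1. Suppose that a Lipschitz function $f$ had no point of differentiability in a ball. Then the gradients of $f$ and $-f$ would satisfy (1.1) there vacuously, with $K=0$. By the last assertion of the theorem $f$ would be affine, which is absurd. Thus the theorem itself implies that $E$ is dense.

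On the other hand, it is not enough to have (1.1) on a dense set, even an open one.

**Example.**

Let $C\subset R$ be compact, nowhere dense and of positive measure, and let $f(x)$ be the measure of $C\cap(-\infty,x]$. Then $f$ is Lipschitz, and $f'=0$ on the dense open set $R\setminus C$. If $f$ were subconvex, then locally $f\ge q_{x,0}$ for $x\notin C$, and by continuity for all $x$. This would give $|f(y)-f(x)|\le\frac K2|y-x|^2$ locally, so $f$ would be constant. But $C$ has positive measure, and hence $f$ is not subconvex.
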